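# How Many Attention Heads Does In-Context Learning Need? Tight Bounds for Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers with several attention heads learn sparse linear functions in context better than single-head transformers of the same size. Existing theory explains this by constructing particular multi-head networks, which leaves open whether the heads are needed. We determine how many are needed. Consider $n$ Gaussian examples in dimension $d$ and a target of polylogarithmic sparsity. For attention-only softmax transformers of polylogarithmic depth, the number of heads per layer that is necessary and sufficient is $\tilde\Theta(1+d/n^4)$. In particular, learning from as few examples as the Lasso takes $\tilde\Theta(d)$ heads. Width and weight magnitudes enter the lower bound only through their logarithms. The bound also covers MLPs, normalization and arbitrary masks, and it shows that a single-head attention-only model needs polynomial depth to match the Lasso. It follows from a nearly linear lower bound for adaptive, high-precision quadratic measurements of a Gaussian matrix.

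## 1 Introduction

Sparse linear regression is a basic test of whether a transformer can exploit the structure of a task in context. Gradient descent and ridge regression need on the order of $d$ examples to learn a linear function on $\mathbb R^d$. The Lasso needs about $s\log d$ when the function has $s$ nonzero coefficients. Trained transformers behave much like the Lasso in moderate dimension (Garg et al., 2022; Bai et al., 2023).

Chen, Zhao and Zou (2024) linked this ability to multi-head attention. In their experiments, more heads help at a fixed parameter count when the target is sparse, and the advantage is unclear when it is dense. They construct a linear-attention network whose first layer uses $d$ heads to reweight the features. For isotropic features they prove a risk bound under a condition that requires $n\gtrsim s^3d^{2/3}$, and they compare it with gradient descent and ridge regression.

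Those two algorithms are only some of what a single-head transformer can do. A wide or deep network might replace the missing heads by a computation that no one has yet constructed. Ruling this out takes a lower bound over all weights of a multi-layer network. We prove such a bound and match it. Our contributions are the following.

- **A lower bound for deep transformers.** Take any softmax transformer with $L$ layers, $H$ heads and $M$ MLP neurons per layer, and width and weights at most $2^b$. It does essentially no better than predicting zero unless
$$L^3b\,(Hn^4+Mn^3)\ge d/\mathrm{polylog}(d).$$
This holds on average over Gaussian prompts, even without label noise.

- **A matching mechanism.** An attention-only network of width $O(d)$ and depth $O(\log d)$ attains excess risk $O(s\log d/n)$ with $O(1+ds^2\log d/n^4)$ heads. For polylogarithmic $s$, the number of examples needed with $H$ heads is therefore $\tilde\Theta(1+(d/H)^{1/4})$.

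- **A lower bound for quadratic measurements.** Detecting a hidden linear relation among the columns of an $n\times d$ Gaussian matrix takes $\tilde\Omega(d/n^2)$ adaptive quadratic measurements of polylogarithmic bit precision.

## 2 Additional Related Work

**Constructions for in-context regression.** Bai et al. (2023) and Liu et al. (2025) implement sparse recovery with a constant number of heads, using MLPs of width $\Omega(d)$ to threshold coordinates. Our bound shows that, at polylogarithmic sample size and depth, either about $d$ neurons or about $d$ heads are unavoidable. Cui et al. (2024) compare one head with several in a single layer for dense regression. Our constructions use the observation of Huben and Morris (2023) that a head with a blank token can act as a neuron.

**Lower bounds for transformers.** Head counts in a single layer are studied by Yu et al. (2025), Hsu and Xu (2026) and Rajaraman et al. (2026). Some of these bounds hold at every width. Chen, Peng and Wu (2024) treat multi-layer decoders on a composition task, and bound the product of head count, head dimension and precision. We isolate the head count in deep models, masked or not. Our bound is smaller than the input size $nd$, so it does not meet the circuit-complexity barriers known for encoders.

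**Adaptive measurements.** Lower bounds for adaptive *linear* measurements are due to Arias-Castro et al. (2013), Price and Woodruff (2013) and Kacham and Woodruff (2023). Linear measurements leave a Gaussian posterior, and quadratic measurements do not. Our proof draws on regularity decompositions of quadratics (De et al., 2014), density restoration (Göös et al., 2017), chaining in operator norm (Krahmer et al., 2014), and description-length arguments for reusing a holdout set (Dwork et al., 2015).

## 3 Preliminaries

**Sparse Linear Regression.** A unit vector $w\in\mathbb R^d$ is drawn from a prior. Independently, $x_1,\dots,x_{n+1}$ are drawn from $\mathsf N(0,I_d)$. The labels are $y_i=\langle w,x_i\rangle+\mathsf N(0,\sigma^2)$, with $0\le\sigma\le1$. The prompt consists of the matrix $X$ with rows $x_1,\dots,x_{n+1}$ and the vector $y=(y_1,\dots,y_n)$. A prediction $\hat y$ has excess risk
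$$\mathcal E=\mathbb E(\hat y-\langle w,x_{n+1}\rangle)^2 .$$
Predicting zero gives $\mathcal E=1$. A prior is *isotropic* if $\mathbb E ww^\top=I/d$. The main example is the prior $\pi_s$ analyzed by Chen, Zhao and Zou, which has a uniform support of size $s$ and independent uniform entries $\pm1/\sqrt s$ on it.

**Multi-head Transformers.** The initial state $Z$ has $d_{\sf hid}$ rows and $O(n)$ columns, or tokens, and is an affine function of the prompt. This allows positional encodings and blank tokens. Each layer applies
$$Z\leftarrow W_0\Big(Z+\sum_{h=1}^H V_hZ\,\mathsf{sfmx}\big((K_hZ)^\top Q_hZ\big)\Big),\qquad Z\leftarrow Z+W_1\mathsf{ReLU}(W_2Z),$$
where $W_2$ has $M$ rows. The output is affine in the final state. The model is *attention-only* if $M=0$. Our lower bound also allows biases, attention masks and layer normalization.

The model has *scale* $b\ge\log_2d$ if its dimensions, the magnitudes of its weights, and the inverse of the regularizing constant in the normalization are at most $2^b$. Arithmetic is exact.

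**Networks with Quadratic Units.** The lower bound uses only the following structure. A network with $L$ *stages* starts from a state $Z_0$ that is affine in the prompt, computes
$$Z_l=\Phi_l\big(Z_{l-1},\varphi_l(\mathcal Q_l(Z_{l-1}))\big),\qquad l=1,\dots,L,$$
and outputs an affine function of $Z_L$. Each coordinate of $\mathcal Q_l$ is a polynomial of degree at most two, called a *unit*. The map $\Phi_l$ is affine in each of its two arguments, and $\varphi_l$ is Lipschitz.

The network has *range* $p\ge\log_2d$ if two conditions hold. First, all dimensions, coefficients, Lipschitz constants and norms $|\varphi_l(0)|$ are at most $2^p$. Second, with probability at least $1-1/d$, all states have norm at most $2^p$.

In a transformer, the units are the attention scores, the MLP pre-activations and the variances used for normalization.

**Notations.** We write $\ell=\log d$ and take $d$ larger than an absolute constant. The letters $c,C$ denote positive absolute constants. The expression $\tilde O(a)$ denotes a quantity of magnitude at most $C\ell^Ca$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projection onto a subspace $F$ is $P_F$.

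## 4 A Screening Mechanism with Few Heads

Like Chen, Zhao and Zou, we start from the correlations $r=\frac1n\sum_{i\le n}y_ix_i$. Their network spends one head on each coordinate of $r$. Two savings are possible. A single score can test whether a block of about $n^2/s^2$ coordinates meets the support, by computing the squared norm of $r$ on that block. Moreover, a head has $n^2$ scores, and these can test different blocks.

> **Algorithm 1: Block screening.**
>
> **Input:** the prompt, and $\Gamma$ fixed partitions of $[d]$ into possibly empty blocks $I_{h,i,j}$, indexed by $[H]\times[n]\times[n]$.
>
> 1. Set $\nu=|y|^2/n^2$ and $v=r$.
> 2. For each partition and each pair $(h,i)$, compute
> $$(\alpha_0,\dots,\alpha_n)=\mathsf{sfmx}\Big(d^3\cdot\Big(\frac{\nu d}{Hn^2}+\frac1{8s},\ |r_{I_{h,i,1}}|^2,\dots,|r_{I_{h,i,n}}|^2\Big)\Big),$$
> and multiply the entries of $v$ in $I_{h,i,j}$ by $\alpha_j$, for $j=1,\dots,n$.
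>
> **Output:** $\langle v,x_{n+1}\rangle$.

**Proposition 4.1 (A transformer implements Algorithm 1).** *Let $2\le n\le d$, $H\le d$ and $\Gamma=\lceil2\ell/\log n\rceil$. There is an attention-only transformer with $n+2$ tokens, width $O(d)$, weights at most $d^C$ and $O(\log d)$ layers whose output is within $1/d$ in $L^2$ of the output of Algorithm 1. Of its layers, $\Gamma$ have $H$ heads and the others have one.*

The proof is in Appendix A. The next section shows that no other mechanism uses heads much more efficiently.

## 5 Excess Risk of Transformers with a Given Number of Heads

Theorems 5.1, 5.3 and 5.5 are proved in Appendices B, C and D. The first is our main result.

**Theorem 5.1.** *For every isotropic prior, every network with $L$ stages, $m\ge1$ units in total and range $p$ satisfies*
$$\mathcal E\ \ge\ 1-\tilde O\Big(n\sqrt{mLp/d}\Big).$$

**Corollary 5.2.** *For every isotropic prior, every softmax transformer of scale $b$ with $L$ layers, $H\ge1$ heads and $M$ neurons per layer satisfies*
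$$\mathcal E\ \ge\ 1-\tilde O\Big(\sqrt{L^3b\,(Hn^4+Mn^3)/d}\Big).$$
*For linear attention, the same bound holds with $L^23^L$ in place of $L^3$.*

These bounds hold for all weights of the given scale, and so for the result of any training procedure that stays within it. For comparison, we have the following upper bounds.

**Theorem 5.3.** *Let $Cs\log d\le n\le d$. Attention-only softmax transformers with width $O(d)$ and weights at most $d^C$ attain*
$$\mathcal E\le Cs\log d/n$$
*in each of the following cases:*

*(a) under $\pi_s$, with $O(\log d)$ layers and at most $H=\lceil Cds^2\log d/n^4\rceil$ heads per layer;*

*(b) for every $s$-sparse unit vector $w$, with four layers, one of which has $d$ heads while the others have one.*

This is the Lasso rate at a constant noise level, and it holds for $n$ far below $d$. Corollary 5.2 and Theorem 5.3(a) together give the answer to the question in the title.

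**Corollary 5.4.** *Fix $A\ge2$ and let $s\le\ell^A$. Consider attention-only softmax transformers with depth and scale at most $\ell^A$, and require $\mathcal E\le1/2$ under $\pi_s$. For $Cs\log d\le n\le d$, the least number of heads per layer is*
$$H^\star=\tilde\Theta(1+d/n^4).$$
*With $H$ heads per layer, the least number of examples is*
$$n^\star=\tilde\Theta\big(1+(d/H)^{1/4}\big).$$
*Here the logarithmic factors depend on $A$.*

Suppose that $s$ is polylogarithmic and $n\asymp s\log d$. Four layers with $d$ heads then solve the task. Any model of polylogarithmic depth and scale needs $H+M=\tilde\Omega(d)$, even at quasi-polynomial width. A single-head attention-only model of polylogarithmic scale needs depth $\tilde\Omega(d^{1/3})$. On the other hand, one head can do far more than ridge regression: at logarithmic depth it learns from $\tilde\Theta(d^{1/4})$ examples.

Theorem 5.1 rests on one observation. Once the labels and the earlier units are known, the state is affine in $X$, so the next unit is a quadratic measurement of $X$.

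A *measurement algorithm* with $m$ queries and precision $B\ge\log_2d$ acts on a matrix $X\in\mathbb R^{T\times d}$ as follows. At each step it chooses, from the previous answers, a polynomial $q$ of degree at most two with coefficients bounded by $2^B$. It receives the integer in $[-2^B,2^B]$ nearest to $q(X)+\xi$, where $\xi$ is a fresh standard Gaussian. Let $\mathsf P_0$ be the law of the answers when $X$ is standard Gaussian. Let $\mathsf P_{w,u}$ be their law when $X$ is conditioned on $Xw=u$.

**Theorem 5.5.** *For every isotropic prior, every measurement algorithm and every $u\in\mathbb R^T$ with $|u|^2\le3(T+\ell)$,*
$$\mathbb E_w\,\mathrm{TV}(\mathsf P_0,\mathsf P_{w,u})\le\tilde O\Big(T\sqrt{mB/d}\Big).$$

The noise $\xi$ can be $2^{-B}$ times the size of a query, so it cannot hide the relation $Xw=u$. We hide the relation using the randomness of $X$ itself. We change $Xw$ to $u$ and make a small correction elsewhere that restores every answer exactly. This requires the gradients of the queries to be well conditioned at $X$. Most of the proof shows that revealing only $\tilde O(mB)$ linear forms of $X$ achieves this, even though the queries are adaptive.

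## 6 Conclusions and Limitations

For in-context sparse regression, heads are a resource that width cannot replace and that depth can replace only at polynomial cost. At polylogarithmic depth and sparsity, the threshold for attention-only models is $Hn^4\approx d$.

Several questions remain. The lower bound does not improve with $s$, so a factor $s^2$ separates the two bounds when $s$ is large. We do not claim that the power of $L$ is optimal. The features are isotropic Gaussian. Arithmetic is exact, and a model that used rounding of its residual stream as a nonlinearity would need those coordinates counted as units. Finally, we do not show that training finds Algorithm 1, or explain why trained models concentrate their use of heads in the first layer.

## A Proof for Section 4

The tokens are the examples, the query and one blank. Each carries a one-hot position and a constant number of data registers of dimension at most $d$. The matrices $W_0$ copy, combine and clear registers. The blank holds zero data and attends to itself.

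We first work on the event that all entries of the prompt are at most $d$ in magnitude. Positional scores of size $d^C$ exclude any prescribed pairs of tokens from attention, up to error $e^{-d}$. Over $O(\log d)$ layers such errors grow by a factor $d^{O(\log d)}$, so we may treat the exclusions as exact.

**Correlations.** Let $\delta=d^{-C}$. Attend to example $j$ with score $\log\delta+\delta y_j$ and value $(x_j,y_j)$, and to the blank with score $0$. Repeat with $-\delta y_j$ in place of $\delta y_j$. The difference of the two outputs, divided by $2n\delta^2$, is $(r,|y|^2/n)$ up to error $\delta\,\mathrm{poly}(d)$.

**Masking.** Suppose that all examples hold the same vector, and fix $f:[d]\to[n]$. In $O(\log n)$ single-head layers we can leave example $i$ with only the coordinates in $f^{-1}(i)$. Use one layer for each binary digit and each value of that digit. A token whose index has that value attends to itself, and the other tokens attend to the blank. The value matrix subtracts the coordinates $a$ for which $f(a)$ has the opposite digit.

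**Screening.** Fix a partition. By masking, give example $i$ three vectors: $r$ restricted to the blocks with middle index $i$, and both $r$ and $v$ restricted to the blocks with last index $i$. Head $h$ uses these as query, key and value, keeping only the blocks with first index $h$.

After scaling, the score from $i$ to $j$ is $d^3|r_{I_{h,i,j}}|^2$. The score to the blank is set to the threshold in Algorithm 1, which is affine in $\nu$. Now mask the output at example $i$ to the blocks with middle index $i$. Uniform attention over the examples, multiplied by $n$, delivers the updated $v$ to every token except the blank.

**Prediction.** The query attends to itself with score $\delta\langle v,x_{n+1}\rangle$ and value $1$, and to the blank with score and value $0$. The result is $\frac12+\frac\delta4\langle v,x_{n+1}\rangle+O(\delta^3\mathrm{poly}(d))$, and the readout rescales it.

On our event, the output of Algorithm 1 is $\mathrm{poly}(d)$-Lipschitz in $(r,\nu)$, because each of its multipliers lies in $[0,1]$ and is computed from the original $r$. The total error is thus at most $d^{-2}$ for large $C$. The event fails with probability at most $e^{-d}$, and both outputs have fourth moments $d^{O(\log d)}$. Cauchy–Schwarz completes the proof. ∎

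## B Proof of Theorem 5.1

We use Theorem 5.5. We may assume $n^2mLp\le d$.

**Simulation.** Fix $y$ with $|y|\le d$, and let $\varepsilon=2^{-C_1Lp}$. Simulate the network as follows. Query each unit divided by $\varepsilon$, multiply the answer by $\varepsilon$, and clip it to $[-2^{Cp},2^{Cp}]$. Feed these numbers to $\varphi_l$.

Given the earlier answers, the simulated state after stage $l$ is affine in $X$, with coefficients $2^{O(lp)}$. The simulation is therefore a measurement algorithm with $m$ queries and precision $B=O(Lp)$, plus one more query for its output $\tilde y$.

Suppose that the true states have norm at most $2^p$ and that all $|\xi|\le d$. The error after stage $l$ then satisfies $\mathrm{err}_l\le2^{Cp}(\mathrm{err}_{l-1}+\varepsilon)$ as long as $\mathrm{err}_{l-1}\le1$. For large $C_1$ we obtain $|\tilde y-\hat y|\le1/d$ with probability $1-O(1/d)$.

**Risk.** The vector $u=Xw\in\mathbb R^{n+1}$ is standard Gaussian, and $(u,y)$ is independent of $w$. With probability $1-O(1/d)$ we have $|u|^2\le3(n+1+\ell)$ and $|y|\le d$. Apply Theorem 5.5 for each such pair $(u,y)$.

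It follows that $(\tilde y,u_{n+1})$ is within total variation $\tilde O(n\sqrt{mLp/d})$ of the pair obtained when $X$ is independent of $(u,y)$. In that pair, $u_{n+1}$ is a standard Gaussian independent of $\tilde y$. By symmetry and unimodality of the Gaussian, every $a\in\mathbb R$ satisfies
$$\mathbb E\min\{(a-u_{n+1})^2,2\ell\}\ge\mathbb E\min\{u_{n+1}^2,2\ell\}\ge1-2/d .$$
This truncated loss is at most $2\ell$ and is $O(\sqrt\ell)$-Lipschitz. The bound therefore transfers to $(\hat y,u_{n+1})$ with the stated error. ∎

**Proof of Corollary 5.2.** We may assume $n,H,M\le d$. The transformer has $O(L)$ stages and $m=O(L(Hn^2+Mn))$ units. A softmax layer multiplies $1+\|Z\|_F$ by at most $2^{O(b)}$, so $p=O(Lb)$. A linear-attention layer may also cube this quantity, which gives $p=O(3^Lb)$. ∎

## C Proof of Theorem 5.3

Let $\mathcal S$ be the support of $w$. By Bernstein's inequality, with probability $1-O(d^{-9})$,
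$$\|r-w\|_\infty\le\lambda/2,\qquad\nu\le4/n,\qquad\text{where }\lambda=C\sqrt{\ell/n}.$$
In both parts, $|v|\le|r|$ and $\mathbb E|r|^4\le Cd^2$. Events of probability $O(d^{-9})$ thus contribute $O(1/d)$ to the risk $\mathbb E|v-w|^2$.

**(a)** Draw the $\Gamma$ partitions independently. For each one, permute $[d]$ uniformly and deal the coordinates cyclically to the blocks, with $h$ varying fastest and then $i$. Block sizes are within one of $d/(Hn^2)$. Two given coordinates share a block with probability at most $1/(Hn^2)$, and share a pair $(h,i)$ with probability at most $1/(Hn)$.

Given $w$ and $y$, the entries $r_a$ with $a\notin\mathcal S$ are independent $\mathsf N(0,\nu)$. With probability $1-O(d^{-9})$, every block $I$ therefore satisfies
$$\big||r_{I\setminus\mathcal S}|^2-\nu|I\setminus\mathcal S|\big|\le C\nu\big(\sqrt{|I|\ell}+\ell\big)\le\frac1{32s}.$$
The last step uses the assumptions on $n$ and $H$. Also $r_a^2\ge1/(4s)$ on $\mathcal S$, and $\nu\le1/(64s)$. Hence $|r_I|^2$ exceeds the threshold by at least $1/(16s)$ if $I$ meets $\mathcal S$, and is below it by at least $1/(16s)$ otherwise.

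Ignore errors of size $e^{-d}$. A coordinate outside $\mathcal S$ survives only if its block meets $\mathcal S$ in every partition. This has probability at most $(s/n^2)^\Gamma\le d^{-2}$. A coordinate in $\mathcal S$ is left unchanged unless it shares a pair $(h,i)$ with another coordinate of $\mathcal S$. This has probability at most $\Gamma s/n$. Consequently
$$\mathbb E|v-w|^2\le C\big(s\lambda^2+\Gamma s/n+1/d\big)\le Cs\ell/n .$$
Fix partitions that do at least as well as the average, and apply Proposition 4.1.

**(b)** Use the two correlation layers and the prediction layer of Appendix A. Between them, head $a$ lets the query attend to itself with score $d^3r_a^2$ and value $r_a$, and to the blank with score $d^3\lambda^2$. Call the result $v_a$.

Up to exponentially small errors, $v_a=0$ off $\mathcal S$, and $v_a=r_a$ when $|r_a|\ge2\lambda$. On the remaining coordinates both $v_a$ and $w_a$ are $O(\lambda)$. Hence the risk is at most $Cs\lambda^2$. ∎

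## D Proof of Theorem 5.5

Put $R=mB$ and $N=Td$, and identify $X$ with $x\in\mathbb R^N$. We may assume $T^2R\le d$. Then $N\le d^2$ and $R\ge\max(m,\ell)$, and there are at most $e^R$ answer sequences.

For a list $q_1,\dots,q_m$ and $\theta\in\mathbb R^m$, write $q_\theta=\sum_a\theta_aq_a$, and likewise for matrices. All choices below are made measurably. We use the standard bounds
$$\mathbb P(\chi^2_j>2j+3a)\le e^{-a},\qquad\mathbb P(\chi_j^2<aj)\le(ea)^{j/2}.\tag{1}$$
We first state four lemmas and deduce the theorem. The lemmas are proved in Appendix D.4.

### D.1 Regularizing the Queries

Let $\mathcal F$ be a finite list of nonzero subspaces with weights $\omega(F)$. Call $x$ *typical* for $\mathcal F$ if every $F\in\mathcal F$ satisfies
$$|P_Fx|\le7\sqrt{\omega(F)},\qquad\text{and}\qquad|P_Fx|\ge e^{-10}\sqrt{\dim F}\ \text{ whenever }\omega(F)\le2\dim F .$$

**Lemma D.1.** *There are $K=C\ell^4$ and $\kappa=c/\sqrt\ell$ with the following property. Let $A_1,\dots,A_m$ be symmetric operators on a space of dimension at most $d^2$, with $\|A_\theta\|_F\le|\theta|$ for all $\theta$ and $\sum_aA_a^2\preceq I/K$. Then there is a list $\mathcal F$ with*
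$$\dim F\le\omega(F)\le d^5,\qquad\sum_Fe^{-\omega(F)}\le d^{-11},$$
*such that every typical $x$ and every unit $\theta$ satisfy $|A_\theta x|\le C\ell$. If also $\|A_\theta\|_F\ge1/2$, then $|A_\theta x|\ge2\kappa$.*

Let $k=\lceil10\ell\rceil$ and $\tau=\ell^{-2}$. For the analysis only, we introduce noisy copies $z_i=x+\tau\eta_i$, $1\le i\le k$, where the $\eta_i$ are independent standard Gaussian vectors. Write $z=(z_1,\dots,z_k)$.

A *revealing procedure* picks orthonormal vectors $v_1,v_2,\dots$ and observes the values $\langle v_j,x\rangle$. Each choice, and the decision to stop, depends only on $z$ and on the earlier observations. Write $W$ for the span of the vectors chosen so far, and $P=P_{W^\perp}$. For a quadratic map $q:\mathbb R^N\to\mathbb R^m$, define
$$A_\theta=P(\nabla^2q_\theta)P,\qquad|\theta|_W^2=\|A_\theta\|_F^2+|\theta|^2 .$$
In this setting, $A_1,\dots,A_m$ denote the operators $A_\theta$ for the vectors $\theta$ of a $|\cdot|_W$-orthonormal basis.

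**Lemma D.2.** *Fix $q$ with coefficients bounded by $2^B$, and let $x$ be standard Gaussian. There is a revealing procedure that always ends with $\sum_aA_a^2\preceq I$ and has the following property. There are events $\mathcal B_1,\mathcal B_2$ with*
$$\mathbb P(\mathcal B_1\mid x)\le1/d,\qquad\mathbb P(\mathcal B_2)\le3e^{-2R},$$
*outside which it ends with $\dim W\le\tilde O(R)$ and*
$$\kappa^2|\theta|_W^2\le|P\nabla q_\theta(x)|^2+|\theta|^2\le C\ell^2|\theta|_W^2\qquad\text{for all }\theta.\tag{2}$$

### D.2 Changing a Few Coordinates Without Changing the Answers

Let $g$ be standard Gaussian in a Euclidean space $\mathcal H$. Let $Q:\mathcal H\to\mathbb R^m$ be a quadratic map whose Hessians satisfy
$$\|A_\theta\|_F\le|\theta|\ \text{ for all }\theta,\qquad\sum_aA_a^2\preceq I.\tag{3}$$
Let $J(g)$ be its Jacobian, and put $\chi(g)=J(g)g-(\operatorname{tr}A_a)_a\in\mathbb R^m$.

**Lemma D.3.** *For $\Lambda_0\ge1$, we have $\mathbb P\big(\|J(g)\|\le\Lambda_0,\ |\chi(g)|>C\Lambda_0^2\sqrt R\big)\le e^{-2R}$.*

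Fix $\Lambda=\tilde O(1)$. Call $g$ *regular* if the $m$ singular values of $J(g)$ lie in $[1/\Lambda,\Lambda]$ and $|\chi(g)|\le\Lambda\sqrt R$.

**Lemma D.4.** *Let $t\ge T$. For each $w$ in a set $\mathcal W$, let $V_w:\mathbb R^T\to\mathcal H$ be a linear isometry and let $u_w\in\mathbb R^T$ satisfy $|u_w|^2\le t$. Suppose that $\mathbb E_w[1_{\mathcal W}V_wV_w^\top]\preceq2I/d$. Then there are functions $\Delta_w(g)\in[0,1]$ such that, for every $w\in\mathcal W$ and every Borel set $E$,*
$$\mathbb P\big(Q(g)\in E\mid V_w^\top g=u_w\big)\ge\mathbb E\big[1\{Q(g)\in E\}(1-\Delta_w(g))\big].$$
*Moreover, every regular $g$ satisfies*
$$\mathbb E_w\big[1\{w\in\mathcal W,\ |V_w^\top g|^2\le t\}\,\Delta_w(g)\big]\le\tilde O\big(t\sqrt{R/d}\big).$$

### D.3 Final Bound

Let $U=U_w:\mathbb R^T\to\mathbb R^N$ be the isometry $a\mapsto aw^\top$. Then $U^\top x=Xw$ and $\mathbb E_wUU^\top=I/d$. Unless stated otherwise, probabilities refer to standard Gaussian $x$, independent of $w$.

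**Conditioning on the copies.** Write $x=\bar x+\varsigma\tilde x$, where $\bar x=\mathbb E[x\mid z]$ and $\varsigma^2=\tau^2/(k+\tau^2)$. The vector $\tilde x$ is standard Gaussian and independent of $z$.

The *planted experiment* draws $z$ from its usual marginal law and then draws $\tilde x$ conditioned on
$$U^\top\tilde x=u':=(u-U^\top\bar x)/\varsigma .$$
The resulting $x$ has $U^\top x=u$ and is standard Gaussian on the orthogonal complement of the range of $U$. It therefore produces the law $\mathsf P_{w,u}$.

Put $t=C(T+\ell)/\varsigma^2=\tilde O(T)$ and $\delta=t\sqrt{R/d}$. We may assume $\delta\le1$. By (1), with probability $1-O(1/d)$,
$$|u'|^2\le t/16\qquad\text{and}\qquad|U^\top\tilde x|^2\le t/16.\tag{4}$$

**One answer sequence.** An answer sequence $o$ determines a quadratic map $q$ and a box $E$ such that $o$ occurs exactly on the event
$$\mathcal L_o=\{q(x)+\xi\in E\}.$$
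These events partition the space of pairs $(x,\xi)$. Fix $o$ and run the procedure of Lemma D.2 for its map $q$.

Given $z$ and the revealed values, $g=(P\tilde x,\xi)$ is standard Gaussian in $\mathcal H=W^\perp\oplus\mathbb R^m$. Let $Q(g)$ have coordinates $\langle\theta,q(x)+\xi\rangle$, where $\theta$ runs through a $|\cdot|_W$-orthonormal basis. Its Hessians are $\varsigma^2A_a$, so (3) holds. When (2) holds, the singular values of $J(g)$ lie in $[\varsigma\kappa,C\ell]$.

The revealed coordinates $\langle v_j,\tilde x\rangle$ are successive independent standard Gaussians. Combine this fact with (1) and Lemmas D.2 and D.3. Outside $\mathcal B_1$ and an event of probability $O(e^{-2R})$, we obtain
$$g\text{ is regular},\qquad\dim W+|P_W\tilde x|^2\le\tilde O(R).\tag{5}$$

**The cost of revealing.** Define
$$\Sigma=U^\top PU,\qquad\epsilon_w=\operatorname{tr}(I-\Sigma),\qquad\zeta_w=U^\top P_W\tilde x .$$
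Isotropy gives $\mathbb E_w\epsilon_w=\dim W/d$ and $\mathbb E_w|\zeta_w|^2=|P_W\tilde x|^2/d$.

Let $\mathcal W$ be the set of $w$ with $\epsilon_w\le1/2$, $|\zeta_w|\le1$ and $|u'|^2\le t/16$. For such $w$, the planted condition reads $V_w^\top g=u_w$, where
$$V_w=PU\Sigma^{-1/2},\qquad u_w=\Sigma^{-1/2}(u'-\zeta_w).$$
These satisfy the hypotheses of Lemma D.4. Also, (4) implies $|V_w^\top g|^2\le t$.

Given $z$, on the event $w\in\mathcal W$, the likelihood ratio of the revealed values in the planted experiment is
$$(\det\Sigma)^{-1/2}\exp\big((|u'|^2-|u_w|^2)/2\big)\ \ge\ 1-C\big(t\epsilon_w+\sqrt t\,|\zeta_w|\big).$$
For fixed directions $v_j$, the formula on the left is Bayes' rule for Gaussian densities. It also holds for adaptive directions, because along each sequence of observations the successive conditional densities are those of the corresponding fixed directions. For the same reason, given the revealed values, the planted law of $g$ is the standard Gaussian conditioned on $V_w^\top g=u_w$.

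Set
$$\Delta^o_w=\min\big\{1,\ \Delta_w(g)+C(t\epsilon_w+\sqrt t|\zeta_w|)\big\}$$
for $w\in\mathcal W$, and $\Delta_w^o=1$ otherwise. Lemma D.4 gives
$$\mathsf P_{w,u}(o)\ge\mathbb E\big[1_{\mathcal L_o}(1-\Delta_w^o)\big].$$

**Summing over sequences.** The right side is also at most $\mathsf P_0(o)$. Therefore
$$\mathrm{TV}(\mathsf P_0,\mathsf P_{w,u})=1-\sum_o\min\{\mathsf P_0(o),\mathsf P_{w,u}(o)\}\le\sum_o\mathbb E[1_{\mathcal L_o}\Delta^o_w].$$
Average over $w$. Failure of (4) contributes $O(1/d)$. The events $\mathcal B_1$ contribute at most $1/d$ in total, because their probabilities are bounded conditionally on $(x,\xi)$. The other failures of (5) contribute $e^R\cdot O(e^{-2R})=O(1/d)$.

When (5) holds, Lemma D.4 and the two isotropy identities bound the remaining average of $\Delta_w^o$ by $\tilde O(\delta)$. Here Markov's inequality covers the cases $\epsilon_w>1/2$ and $|\zeta_w|>1$. This proves the theorem. ∎

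### D.4 Proof for Appendix D

**Proof of Lemma D.1.** Put $\varepsilon^2=\ell/K$, and let $\gamma$ be standard Gaussian in $\mathbb R^m$. We use two known results.

- The matrix Gaussian series bound (Tropp, 2015, Theorem 4.1.1) gives $\mathbb E\|A_\gamma\|\le(2\log(2d^2)\,\|\sum_aA_a^2\|)^{1/2}\le C\varepsilon$.
- The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that, for any seminorm, the Euclidean unit ball has an $a$-net of size at most $\exp(C(\mathbb E\|\gamma\|/a)^2)$.

Let $j_0=\lfloor\log_2\sqrt K\rfloor$ and $j_1=\lceil2\log_2d\rceil$. For $j_0\le j\le j_1$, these results give a $2^{-j}$-net $\mathcal N_j$ of $\{A_\theta:|\theta|\le1\}$ in operator norm. We take it inside that set, with $\log|\mathcal N_j|\le C\varepsilon^24^j$. Since $\|A_\theta\|\le|\theta|/\sqrt K$, we can take $\mathcal N_{j_0}=\{0\}$.

*The list.* To each member of $\mathcal N_j$, associate its spectral projection onto the eigenvalues of modulus at least $2^{21-j}$. Let $\mathcal Y_j$ contain:

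- these projections;
- the differences of a member of $\mathcal N_{j+1}$ and a member of $\mathcal N_j$, when $j<j_1$;
- those differences multiplied on the left by any associated projection of level at most $j$.

Since $\varepsilon^24^j\ge\ell/4$, we have $\log|\mathcal Y_j|\le C\varepsilon^24^j$.

For each $Y\in\mathcal Y_j$ and each $r\ge1$, put the span of the top $r$ right singular vectors of $Y$ into $\mathcal F$. Give it weight $r+\Omega_j$, where $\Omega_j=C_1\varepsilon^24^j$. The conditions on the weights hold for a large absolute constant $C_1$.

Let $x$ be typical. The whole space occurs at level $j_0$, so $|x|\le10d$. Summation by parts over the singular values gives
$$|Yx|^2\le49\big(\|Y\|_F^2+\Omega_j\|Y\|^2\big),\qquad Y\in\mathcal Y_j.\tag{6}$$

*Upper bound.* Fix a unit $\theta$. Choose $G_j\in\mathcal N_j$ within $2^{-j}$ of $A_\theta$, and put $D_j=G_{j+1}-G_j$. Then $\|D_j\|\le2^{1-j}$ and $\|D_j\|_F\le2$, so (6) gives $|D_jx|\le C$. Also $|(A_\theta-G_{j_1})x|\le10/d$. Summing gives $|A_\theta x|\le C\ell$.

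*Lower bound.* Suppose $\|A_\theta\|_F\ge1/2$. Eigenvalues of modulus below $1/(4d)$ contribute at most $1/16$ to $\|A_\theta\|_F^2$. Group the others dyadically. For some $j\in[j_0,j_1]$, at least $c4^j/\ell$ eigenvalues then have modulus at least $2^{22-j}$.

By Weyl's inequality, the projection $\Pi$ associated with $G_j$ has rank $r\ge c4^j/\ell$. For our $K$ this gives $\Omega_j\le r$. Typicality therefore gives $|\Pi x|\ge e^{-10}\sqrt r$. Applying (6) to $\Pi D_i$ for $i\ge j$, we obtain
$$|A_\theta x|\ge|\Pi G_jx|-\sum_{i\ge j}|\Pi D_ix|-\frac{10}d\ge(2^{21}e^{-10}-28)\,2^{-j}\sqrt r-C\varepsilon\ell-\frac{10}d .$$
The first term on the right is at least $c/\sqrt\ell$. It dominates the others when $K=C\ell^4$ with $C$ large. ∎

**Proof of Lemma D.2.** Start with $W=\{0\}$. To *reveal* a subspace is to observe $x$ on it and add it to $W$. After each reveal, the procedure returns to step 1.

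1. If $\sum_aA_a^2$ has an eigenvalue above $1/K$, reveal a top eigenvector.

2. Otherwise take the list $\mathcal F$ of Lemma D.1 on $W^\perp$. Put $l_\theta=P\nabla q_\theta(P_Wx)$, which is known from the observations. Choose $\theta^*$ maximizing $|l_\theta|$ subject to $|\theta|_W=1$, and put $v^*=l_{\theta^*}/|l_{\theta^*}|$. Add the line through $A_{\theta^*}v^*$ to $\mathcal F$ with weight $11\ell$, if this vector is defined and nonzero.

   Run the following tests on all $F\in\mathcal F$, in increasing order of level, and reveal the first $F$ that fires.
   - Level $0$ fires if $|P_Fz_1|>6\sqrt{\omega(F)}$. It also fires if $\omega(F)\le2\dim F$ and $|P_Fz_1|<e^{-9}\sqrt{\dim F}$.
   - Level $i$, for $1\le i<k$, fires if $|P_F(z_i-z_{i+1})|>12\tau\sqrt{\omega(F)}$.

3. If no test fires and $|l_{\theta^*}|>\kappa$, reveal $v^*$. Otherwise stop.

There are at most $N+1$ passes. In each pass $\sum_Fe^{-\omega(F)}\le d^{-10}$, so every weight is at least $10\ell$. Let $S_i$ be the total weight revealed at level $i$, and put $S_k=0$.

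*A comparison run.* For a set $\mathcal I$ of levels, put $S_{\mathcal I}=\sum_{i\in\mathcal I}S_i$. The *guessing run* replaces the tests at these levels by independent coins. At such a level it selects each $F$ with probability $e^{-\omega(F)}$, and otherwise selects nothing.

For every value of $(x,z)$, it reproduces the true run with probability at least
$$(1-d^{-10})^{k(N+1)}e^{-S_{\mathcal I}}\ge\tfrac12e^{-S_{\mathcal I}}.$$
Hence every nonnegative function $f$ of the run and of $(x,z)$ satisfies
$$\mathbb E_{\rm true}[fe^{-S_{\mathcal I}}]\le2\,\mathbb E_{\rm guess}f.\tag{7}$$
This also holds conditionally on $x$.

*The copies remain accurate.* Fix $x$ and $1\le i\le k$. Let $\mathcal I=\{i-1,i\}$, omitting the nonexistent level $k$. Only these levels use $\eta_i$. Let $Y_i$ be the sum of $|P_F\eta_i|^2$ over the subspaces revealed at these levels.

In the guessing run these subspaces are mutually orthogonal and independent of $\eta_i$. Since $\mathbb Ee^{\chi_j^2/4}=2^{j/2}$, the function $f=e^{Y_i/4-S_{\mathcal I}}$ has expectation at most one there. By (7) and Markov's inequality,
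$$Y_i\le8S_{\mathcal I}+40\ell$$
except with probability $2d^{-10}$. Either $S_{\mathcal I}=Y_i=0$ or $S_{\mathcal I}\ge10\ell$. In both cases $Y_i\le12(S_{i-1}+S_i)$.

Assume this bound for all $i$. If $F$ fires at level $i\ge1$, then $|P_F\eta_i|^2+|P_F\eta_{i+1}|^2>72\,\omega(F)$. Thus $72S_i\le Y_i+Y_{i+1}$, which gives
$$4S_i\le S_{i-1}+S_{i+1}\qquad(1\le i<k).$$
Downward induction from $S_k=0$ gives $S_i\le S_{i-1}/3$. Since $S_0\le d^7$, level $k-1$ never fires.

The true run therefore equals the run with level $k-1$ deleted, and that run is independent of $\eta_k$. By (1) and a union bound, $|P_F\eta_k|\le3\sqrt{\omega(F)}$ for every listed $F$ in every pass, except with probability $(N+1)d^{-10}$. Let $\mathcal B_1$ be the union of the exceptional events so far.

Outside $\mathcal B_1$, in any pass where no test fires,
$$|P_F(z_1-x)|\le(12k+3)\tau\sqrt{\omega(F)}\le\tfrac14e^{-9}\sqrt{\omega(F)}\qquad(F\in\mathcal F).$$
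Since level $0$ did not fire, $x$ is typical in that pass.

*The cost of step 2.* Now let $x$ be Gaussian, and let $\mathcal I$ contain all levels. The guessing run uses only its coins and $P_Wx$. Given its past, including $P_Wz_1$, the vector $Pz_1$ is therefore $\mathsf N(0,(1+\tau^2)P)$. By (1), a guessed $F$ satisfies the level-$0$ firing condition with conditional probability at most $e^{-3\omega(F)}$.

Let $f$ be the product, over the level-$0$ reveals, of $e^{3\omega(F)}$ times the indicator of this condition. In the guessing run the partial products form a supermartingale. Hence (7) gives
$$\mathbb E\exp\Big(3S_0-\sum_iS_i\Big)\le2 .$$
Let $\mathcal B_2$ be the event that this exponent exceeds $2R$ or that $|x|>3d$. Its probability is at most $3e^{-2R}$. Outside $\mathcal B_1$ we have $\sum_iS_i\le\frac32S_0$. Outside both events it follows that $\sum_iS_i\le2R$, so step 2 reveals at most $2R$ dimensions.

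*The cost of step 1.* The quadratic form $|\theta|_W^2$ decreases as $W$ grows, and its log-determinant lies in $[0,CR]$. Revealing a unit vector $v$ lowers the form by at least $|A_\theta v|^2$. In step 1 the log-determinant thus falls by at least $\sum_a|A_av|^2>1/K$. This happens at most $CKR$ times.

*The cost of step 3.* The form $|\theta|_W^2+|P\nabla q_\theta(x)|^2$ also decreases, and its log-determinant lies in $[0,CR]$ when $|x|\le3d$. Note that
$$P\nabla q_\theta(x)=l_\theta+A_\theta x .$$
In step 3 the vector $x$ is typical. Hence $|A_{\theta^*}x|\le C\ell$, and the added line gives $|\langle A_{\theta^*}v^*,x\rangle|\le7\sqrt{11\ell/K}\le\kappa/2$.

Revealing $v^*$ lowers the form by at least $\langle v^*,\nabla q_\theta(x)\rangle^2$. Evaluating at $\theta^*$ shows that the log-determinant falls by at least
$$\frac{|l_{\theta^*}|^2/4}{1+(|l_{\theta^*}|+C\ell)^2}\ge c\ell^{-3}.$$
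This happens at most $C\ell^3R$ times. Altogether $\dim W\le C\ell^4R$.

*The final pass.* Here $x$ is typical, and $|l_\theta|\le\kappa$ whenever $|\theta|_W=1$. The upper bound in (2) follows from Lemma D.1. If $\|A_\theta\|_F\ge1/2$, that lemma also gives $|P\nabla q_\theta(x)|\ge\kappa$. Otherwise $|\theta|^2\ge3/4$. This proves the lower bound in (2). ∎

**Proof of Lemma D.3.** Fix a unit $\theta$ and write $v=J(g)^\top\theta=A_\theta g+v_0$. For every real $\lambda$,
$$-\tfrac12|g|^2+\lambda\langle g,v\rangle-\lambda^2|v|^2=-\tfrac12|g-\lambda v|^2-\tfrac12\lambda^2|v|^2\le0 .$$
Completing the square in $g$ therefore gives
$$\mathbb Ee^{\lambda\langle g,v\rangle-\lambda^2|v|^2}\le\det(I-2\lambda A_\theta+2\lambda^2A_\theta^2)^{-1/2}\le e^{\lambda\operatorname{tr}A_\theta+8\lambda^2}.$$
The last step uses (3) and the scalar inequality $-\frac12\log(1-2a+2a^2)\le a+8a^2$.

Take $\lambda=\sqrt R$. The event that $|v|\le\Lambda_0$ and $\langle\theta,\chi\rangle>(\Lambda_0^2+12)\sqrt R$ has probability at most $e^{-4R}$. Finish with a union bound over a $\frac12$-net of the sphere of size $5^m\le e^{2R}$. ∎

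**Proof of Lemma D.4.** Put $\rho^2=t\sqrt{R/d}$. We may assume $\rho\le\ell^{-C}$ for any fixed $C$, since otherwise $\Delta_w=1$ works. Write $V=V_w$ and define
$$\mu_w(g)^2=\|J(g)V\|_F^2+\sum_a\|A_aV\|_F^2,$$
$$\mathcal G_w=\{g\text{ regular}:\ |V^\top g|^2\le t,\ t\mu_w(g)\le\rho\}.$$
For regular $g$ we have $\mathbb E_w[1_{\mathcal W}\mu_w^2]\le\tilde O(m/d)$. Hence the set of $w\in\mathcal W$ with $t\mu_w>\rho$ has probability $\tilde O(\rho^2)$. We set $\Delta_w=1$ outside $\mathcal G_w$.

*The correction.* Fix $w$ and a slice $\{g:V^\top g=u_0\}$ with $|u_0|^2\le t$. In this proof, put
$$P=I-VV^\top,\qquad J_\perp=JP,\qquad h=V(u_w-u_0),$$
so that $|h|\le2\sqrt t$. We seek a displacement $D=h+f$, with $f=J_\perp^\top\alpha$, such that $Q(g+D)=Q(g)$. This equation is
$$J_\perp J_\perp^\top\alpha=-Jh-\tfrac12(D^\top A_aD)_a.\tag{8}$$

Consider the points of the slice within distance $1/(4\Lambda)$ of its intersection with $\mathcal G_w$. By (3), $J$ is $1$-Lipschitz in Frobenius norm. At these points $t\mu_w\le2\rho$, and the singular values of $J_\perp$ lie in $[1/(2\Lambda),2\Lambda]$. We also have
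$$|Jh|\le\mu_w|h|,\qquad|(h^\top A_av)_a|\le\mu_w|h||v|,\qquad|(v^\top A_av')_a|\le|v||v'| .$$
Hence (8) is a fixed-point equation for a contraction of a ball of radius $\tilde O(\rho)$. Its solution $\alpha(g)$ is smooth, and $|\alpha|+|f|\le\tilde O(\rho)$.

Let $Y=J(g+D)-J(g)$. Its rows are $D^\top A_a$, so $\|Y\|_F\le\mu_w|h|+|f|\le\tilde O(\rho)$. Let $J_\perp^+$ be the pseudoinverse and $\Pi_\perp=J_\perp^+J_\perp$. Differentiating $f=J_\perp^\top\alpha$ and $Q(g+D)=Q(g)$ along the slice gives
$$\nabla f=PA_\alpha P+J_\perp^\top\nabla\alpha,\qquad J_\perp\nabla f=-Y(P+\nabla f).$$
Consequently
$$\nabla f=(P-\Pi_\perp)A_\alpha P-J_\perp^+Y(P+\nabla f),\qquad\|\nabla f\|_F\le\tilde O(\rho).\tag{9}$$

The map $g\mapsto g+D(g)$ is injective on the part of $\mathcal G_w$ in the slice. Indeed, two points with the same image are $\tilde O(\rho)$ apart, and $\|\nabla f\|\le1/2$ on the segment between them.

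*Change of variables.* This map takes values in the slice $\{V^\top g=u_w\}$ and preserves $Q$. The logarithm of its Jacobian determinant, taken with respect to the Gaussian measures on the two slices, is
$$\Xi_w(g)=-\langle g,f\rangle-\tfrac12|f|^2+\log\det(I+\nabla f).$$
Changing variables and averaging over $u_0$ gives
$$\mathbb P(Q(g)\in E\mid V^\top g=u_w)\ge\mathbb E\big[1\{Q(g)\in E,\ g\in\mathcal G_w\}\,e^{\Xi_w(g)}\big].$$
The first claim follows with $\Delta_w=\min\{1,|\Xi_w|\}$ on $\mathcal G_w$.

*Expansion.* By (9), $\Xi_w=-\langle g,f\rangle+\operatorname{tr}\nabla f+\tilde O(\rho^2)$, and
$$\operatorname{tr}\nabla f=\operatorname{tr}((P-\Pi_\perp)A_\alpha)-\operatorname{tr}(J_\perp^+Y)+\tilde O(\rho^2).$$
We now remove the dependence of the coefficients on $w$. Since $\|J-J_\perp\|_F\le\rho$, replacing $J_\perp^+$ by $J^+$ and $\Pi_\perp$ by $\Pi=J^+J$ costs $\tilde O(\rho^2)$. Replacing $P$ by $I$ in the trace and in $\langle g,f\rangle$ costs at most $(\sqrt T+\sqrt t)\mu_w|\alpha|=\tilde O(\rho^2)$. Therefore
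$$\Xi_w=-\langle\alpha,\chi'\rangle-\langle\psi,D\rangle+\tilde O(\rho^2),\tag{10}$$
where
$$\chi'=\chi+(\operatorname{tr}\Pi A_a)_a,\qquad\psi=\sum_aA_aJ^+e_a .$$
Neither vector depends on $w$. By (3), $|\chi'|\le\Lambda\sqrt R+\sqrt m$ and $|\psi|\le\|J^+\|_F\le\Lambda\sqrt m$.

*Averaging over $w$.* Fix a regular $g$. Restrict all averages to those $w\in\mathcal W$ with $g\in\mathcal G_w$, without renormalizing. Put $\beta^2=\|\mathbb E_w\alpha\alpha^\top\|$.

Write $D=h'+J^\top\alpha$, where $h'$ lies in the range of $V$ and $|h'|\le3\sqrt t$. For unit $\theta$, the identity $\langle\theta,JD\rangle=-\frac12D^\top A_\theta D$ gives
$$|\langle\theta,JJ^\top\alpha\rangle|\le3\sqrt t\,|V^\top J^\top\theta|+9t\,\|A_\theta V\|_F+\tilde O(\rho)\,|A_\theta J^\top\alpha| .$$
Take $L^2$ norms in $w$ and maximize over $\theta$. Using $\mathbb E_wVV^\top\preceq2I/d$ and $\|A_\theta\|_F\le1$, we get
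$$\beta/\Lambda^2\le\tilde O(t/\sqrt d)+\tilde O(\rho)\,\beta .$$
The last term can be absorbed into the left side, so $\beta\le\tilde O(t/\sqrt d)$. Finally, (10) gives
$$\mathbb E_w|\Xi_w|\le\beta\,|\chi'+J\psi|+3\sqrt{2t/d}\,|\psi|+\tilde O(\rho^2)\le\tilde O\big(t\sqrt{R/d}\big).$$
This proves the second claim. ∎
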